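# Does Cone Domination Leave a Weakly Optimal Boundary? A Sharp Answer for Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary decomposition estimates the nadir objective vector through cone domination, which depends on a trade-off bound $\mu$ and on $m$ normalization scales. Cone domination discards the weakly Pareto-optimal boundary, but it can create such a boundary of its own. The upper-level objective may then be multivalued. We ask whether a random choice of the parameters prevents this, and answer the question for convex problems with compact objective regions. A random $\mu$ works for every such problem if and only if $m\le4$. For $m\ge5$, randomizing $\mu$ and some of the scales works if and only if at most three scales stay fixed. Otherwise, a single problem defeats every choice of the free parameters. The main tool is a theorem on convex bodies. In any dimension, for any subspace $L$ of codimension two, almost no direction of $L$ is parallel to a boundary segment lying in a support hyperplane not parallel to $L$. This extends the theorems of Ewald–Larman–Rogers and Larman–Rogers to the largest possible codimension.

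## 1 Introduction

Consider a multi-objective optimization problem (MOP) with $m\ge2$ objectives,
$$\min_{x\in\Omega}\ f(x)=(f_1(x),\dots,f_m(x)).$$
We assume that the objective region $Z=f(\Omega)$ is nonempty and compact, and that the lower reference point is the origin, with $Z\subset\mathbb R^m_+\setminus\{0\}$.

**Definition 1.** *The MOP is **convex** if $Z+\mathbb R^m_+$ is convex.*

**Definition 2** (From [1]). *For a trade-off bound $\mu>0$ and scales $s\in(0,\infty)^m$, put*
$$\tilde z_j=\frac{z_j}{s_j}+\beta\sum_{k=1}^m\frac{z_k}{s_k},\qquad \beta=\frac1{(m-1)\mu}.\tag{1}$$
*A vector $z\in Z$ is **cone-optimal** if no $y\in Z\setminus\{z\}$ satisfies $\tilde y\le\tilde z$. A **boundary subproblem** of objective $i$ minimizes $\max_jw_j\tilde z_j$ over $Z$, where $w\ge0$, $\sum_jw_j=1$ and $w_i=0$.*

Formula (1) is the normalized transformation of [1], with $\alpha=m/((m-1)\mu+m)$, divided by $1-\alpha$.

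**Definition 3.** *A vector $z\in Z$ is **weakly cone-optimal** if no $y\in Z$ has $\tilde y_j<\tilde z_j$ for all $j$. The parameter $(\mu,s)$ is **regular** if every weakly cone-optimal vector is cone-optimal, and **singular** otherwise.*

**Definition 4.** *An optimal vector $z$ of a boundary subproblem of objective $i$ is **aligned** if $w_j\tilde z_j$ has the same value for all $j\ne i$.*

The BDNE method of Zheng and Wang [1] solves boundary subproblems at its lower level. Its upper level maximizes $f_i$ of the resulting solution, minus a penalty that vanishes exactly at aligned solutions. Theorem 5 of [1] states that all lower-level optima are cone-optimal.

That statement needs an additional hypothesis. Let $m=2$, $\mu=1$ and $s=(1,1)$, and let $Z$ be the segment from $(2,1)$ to $(1,3)$. Its endpoints are transformed into $(5,4)$ and $(5,7)$. Every point of $Z$ is an aligned optimum for $w=(1,0)$, only one of them is cone-optimal, and the upper-level objective takes every value in $[1,3]$.

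Any change of $\mu$ repairs this example. It is therefore natural to ask: *does a random choice of the parameters repair all boundary subproblems at once, and how many parameters must be random?* A statement about almost every weight vector would not answer this, because the upper level searches a continuum of weight vectors. Our contributions are as follows.

- **An exact threshold.** For convex MOPs, randomizing $\mu$ and the non-fixed scales guarantees regularity almost surely if and only if $m\le4$ or at most three scales are fixed. For $m=3,4$ and fixed scales, we also determine the largest possible Hausdorff dimension of the set of singular $\mu$.
- **Segments parallel to a subspace.** We prove the codimension-two theorem stated in the abstract and a sharp dimension bound in codimension one. Neither requires any smoothness.

## 2 Related Works

**Nadir Estimation and Scalarization.** Ehrgott and Tenfelde-Podehl [2] obtain nadir values from subproblems with one objective removed. BDNE [1] applies a similar reduction to cone-transformed objectives. Enlarged domination cones were proposed against dominance-resistant solutions in [3]. Klemenc and Scagliotti [4] show that almost every weighted sum has at most one optimal objective vector. Their exceptional weights form a null set. We need to know when the entire boundary of a weight simplex avoids a particular kind of tie.

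**Segments on Convex Surfaces.** Ewald, Larman and Rogers [5] proved that the directions of boundary segments of a convex body in $\mathbb R^n$ have $\sigma$-finite $(n-2)$-dimensional measure. Larman and Rogers [6] proved that almost no direction in a given hyperplane occurs, apart from segments in the two support hyperplanes parallel to it.

The closest work is that of Pavlica and Zajíček [7]. They connect segment directions with tangent hyperplanes of differences of convex (d.c.) functions of $n-2$ variables, and they also study directions parallel to a fixed subspace. The Morse–Sard theorem holds for d.c. functions of two variables (Landis; see [8]), and examples of Whitney's type [9] defeat it in three. This connection already points to our threshold when the subspace is a plane. We claim no novelty for that geometric case or for the failure in codimension three.

To our knowledge, the codimension-two theorem and the sharp codimension-one exponent are new for subspaces of arbitrary dimension, as are the consequences for cone domination. Our comparison with [7] rests on its published abstract. The covering in our proof adapts Macbeath regions [10], as used in [5]. In codimension two it yields only finite measure. The passage to measure zero, by a rigidity lemma and a rescaling argument, is the new step.

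## 3 Methodology

We first state the optimization results and then the geometric theorem behind them. Appendix A contains all proofs. Hausdorff measure of dimension $\gamma$ is written $\mathcal H^\gamma$.

### 3.1 Regular Parameters

**Proposition 1.** *For a convex MOP, $(\mu,s)$ is regular if and only if every optimal vector of every boundary subproblem is cone-optimal. In that case, each boundary subproblem has at most one aligned optimum. For each $i$, the weights that have one form a compact set, on which the aligned optimum is continuous in $w$.*

Regularity is thus exactly the hypothesis missing from [1, Theorem 5] in the convex case. It makes the upper-level objective continuous on the weights where the penalty can vanish.

**Theorem 1.** *Fix a convex MOP and the scales $s$. The set of singular $\mu$ is countable if $m=2$, has $\mathcal H^{1/2}$-measure zero if $m=3$, and has Lebesgue measure zero if $m=4$.*

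**Theorem 2.** *Fix a convex MOP and the scales $s_j$ for $j$ in a set $F\subset\{1,\dots,m\}$. If $m\le4$ or $|F|\le3$, then $(\mu,s)$ is regular for almost every $(\mu,(s_j)_{j\notin F})$.*

**Proposition 2.** *If the MOP is convex and $Z$ is semialgebraic, then for any $m$ and any fixed $s$, only finitely many $\mu$ are singular.*

Under the hypothesis of Theorem 2, an arbitrarily small random perturbation with a density suffices. Proposition 2 shows that any obstruction for $m\ge5$ must come from problems that are not semialgebraic.

### 3.2 Segments Parallel to a Subspace

Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $L$ be a linear subspace of dimension $d+1\ge2$ and codimension $\ell$. Define $\Sigma(K,L)$ as the union of the lines $\mathbb R(z-y)\subset L$, where $y\neq z$ both minimize over $K$ a linear function that does not vanish identically on $L$.

**Theorem 3.** *If $\ell=0$, then $\Sigma(K,L)$ has $\sigma$-finite $\mathcal H^d$-measure. If $\ell\in\{1,2\}$, then*
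$$\mathcal H^{d+\ell/2}(\Sigma(K,L))=0.$$
*In particular, $\Sigma(K,L)$ is Lebesgue-null in $L$ whenever $\ell\le2$.*

The case $\ell=0$ is due to [5]. A singular parameter produces a boundary segment on the convex hull of a linear image of $Z$. As the free parameters vary, the direction of this segment sweeps an open part of a subspace. The codimension of that subspace is at most $\min\{|F|,m-1\}-1$ when $F\neq\emptyset$, which explains the number three in Theorem 2.

## 4 Extremal Instances

### 4.1 Instance Generator

Choose a base parameter $(\mu^0,s^0)$, an index $i$, and a set $I\not\ni i$ of $\ell+1$ indices. Put
$$Y=\{t\in\mathbb R^m:\operatorname{supp}t\subset I,\ t\cdot s^0=0\},\qquad \lambda^0_i=\frac1{(\mu^0+1)s_i^0},\qquad \lambda_j^0=\frac1{s^0_j}\quad(j\ne i).$$
The generator takes a compact set $E\subset Y$ and a function $p:E\to\mathbb R$ satisfying
$$|p(t)-p(t')|\le|t-t'|^2.\tag{2}$$
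With $\lambda(t)=\lambda^0+2t+p(t)e_i$, it returns the compact convex set
$$K(E,p)=\{z:|z|\le1,\ \lambda(t)\cdot z\ge-|t|^2\text{ for all }t\in E\}.\tag{3}$$
Our instances are translates of weighted Minkowski sums of such sets, with $f$ the identity map.

### 4.2 Results

**Theorem 4.**

*(a) Let $m\ge5$, and fix at least four scales. There are a convex MOP and an index $i$ with the following property. For every $\mu$ and all values of the other scales, some boundary subproblem of objective $i$ has two aligned optima with different values of $f_i$. The objective regions of such MOPs are dense, in Hausdorff distance, among those of convex MOPs.*

*(b) For $m\in\{3,4\}$ and any fixed $s$, some convex MOP has a set of singular $\mu$ of Hausdorff dimension $(m-2)/2$.*

*(c) For every $d\ge1$, the set $\Sigma(K,L)$ can have dimension $d+\ell/2$ if $\ell\in\{1,2\}$, and can have interior points in $L$ if $\ell\ge3$.*

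**Corollary 1.** *Fix the scales indexed by $F$. Almost every choice of $\mu$ and the other scales is regular, for every convex MOP, if and only if $m\le4$ or $|F|\le3$.*

The corollary combines Theorem 2, Theorem 4(a) and Proposition 1.

## 5 Conclusion, Limitation, and Future Work

**Conclusion.** For convex MOPs with up to four objectives, a random trade-off bound almost surely leaves no weakly cone-optimal boundary. With more objectives, all but three scales must be randomized as well, and this is enough.

**Limitation and Future Work.** The results assume convexity and give no modulus of continuity for the upper level. The negative results concern individual subproblems and do not assert that the final nadir estimate of BDNE is wrong. It would be useful to know how the modulus of continuity is distributed under random parameters, since this governs the accuracy required of the lower-level solver.

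## A Proofs

### A.1 Proof of Proposition 1

All $\tilde z_j$ are positive on $Z$, so every optimum of a boundary subproblem is weakly cone-optimal. At a regular parameter it is therefore cone-optimal.

Conversely, let $z$ be weakly cone-optimal, and let $\tilde y\le\tilde z$ for some $y\in Z\setminus\{z\}$. The map (1) has a nonnegative matrix, so $\tilde Z+\mathbb R^m_+$ is convex. Separation gives $\nu\ge0$ with $\sum_j\nu_j=1$ such that $z$ minimizes $\nu\cdot\tilde z$ over $Z$. With $J=\operatorname{supp}\nu$, it follows that
$$y\ne z,\quad \tilde y\le\tilde z,\quad \tilde y_J=\tilde z_J,\quad \operatorname{supp}\nu\subset J,\quad y,z\in\arg\min_{z'\in Z}\nu\cdot\tilde z'.\tag{4}$$
Since (1) is invertible, $J$ is a proper subset of the indices. Take $w_j$ proportional to $1/\tilde z_j$ on $J$ and zero elsewhere. A vector with a smaller subproblem value than $z$ would have a smaller value of $\nu\cdot\tilde z$. Hence $z$ solves this boundary subproblem without being cone-optimal.

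Two aligned optima for the same $w$ agree in all transformed coordinates except the $i$-th. If both are cone-optimal, they coincide. The pairs $(w,z)$ with $z$ an aligned optimum form a compact set. Its projection to $w$ is injective at a regular parameter, and so has a continuous inverse. $\square$

### A.2 Proofs of Theorems 1 and 2

Say that $(\mu,s)$ has *type* $J$ if (4) holds for some $y,z\in Z$ and some probability vector $\nu$. Every singular parameter has a nonempty proper type. The parameters of type $J$ form a projection of a $\sigma$-compact set, so they form a measurable set.

Given (4), put $a=z-y$ and $S(a)=\sum_ka_k/s_k$. Then $(1+m\beta)S(a)=\sum_j\tilde a_j>0$, and $a_j=-\beta S(a)s_j$ for $j\in J$. Define
$$\Pi z=\Big(z_J,\ \sum_{k\notin J}z_k/s_k\Big),\qquad K=\operatorname{conv}\Pi Z\subset\mathbb R^{|J|+1}.$$
Then $\Pi a$ is a positive multiple of
$$u=(-s_J,\ (m-1)\mu+|J|).$$
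The function $z'\mapsto\nu\cdot\tilde z'$ is a linear function of $\Pi z'$ with last coefficient $\beta>0$. Both $\Pi y$ and $\Pi z$ minimize it over $K$. Thus $u\in\Sigma(K,L)$ for every subspace $L$ containing $u$ and the last coordinate axis.

For Theorem 2, let $J_0=J\cap F$ if this set is nonempty, and otherwise let $J_0$ be a singleton in $J$. The hypothesis gives $|J_0|\le3$. Freeze the scales outside $J\setminus J_0$, which fixes $K$. As the remaining parameters vary, $u$ ranges affinely and injectively over an open part of an affine hyperplane, not containing $0$, of
$$L=\{v\in\mathbb R^{|J|+1}:v_{J_0}\in\mathbb Rs_{J_0}\}.$$
This subspace has codimension $|J_0|-1\le2$. By Theorem 3, the cone $\Sigma(K,L)$ is null in $L$, so its intersection with that hyperplane is null in the hyperplane. Fubini's theorem and a union over $J$ prove Theorem 2.

For Theorem 1 we have $J_0=J$, $d=1$ and $\ell=|J|-1\le m-2$. Let $X$ be the set of $\mu$ of type $J$. Distinct elements of $X$ give distinct lines in $\Sigma(K,L)$. If $\ell=0$, then $X$ is countable, because these lines have $\sigma$-finite total length. If $\ell\in\{1,2\}$, the map $(\mu,c)\mapsto cu$ is locally bi-Lipschitz, so $\mathcal H^{1+\ell/2}(X\times[1,2])=0$. Eilenberg's inequality [11, Theorem 7.7] gives $\mathcal H^{b}(X)\le C\,\mathcal H^{b+1}(X\times[1,2])$ for $b>0$. Hence $\mathcal H^{\ell/2}(X)=0$. A union over $J$ finishes the proof. $\square$

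### A.3 Proof of Proposition 2

The set of $\mu$ of type $J$ is semialgebraic. If it is infinite, it contains an interval. Semialgebraic selections exist and are piecewise $C^1$ [12], so on a subinterval we have $C^1$ solutions $y(\mu),z(\mu),\nu(\mu)$ of (4).

Write $T_\mu$ for the map (1), and put $a=z-y$. For each $\mu_0$, the function $\mu\mapsto\nu(\mu_0)\cdot T_{\mu_0}z(\mu)$ is minimal at $\mu_0$, and the same holds for $y$. Therefore $\nu\cdot T_\mu a'=0$. Differentiating $(T_\mu a)_j=0$ gives $(T_\mu a')_j+\beta'S(a)=0$ for $j\in J$. Averaging with the weights $\nu_j$ yields $\beta'S(a)=0$. This contradicts $\beta'<0$ and $S(a)>0$. $\square$

### A.4 Proof of Theorem 3

Notation in this subsection is independent of the MOP. Put $N=d+\ell$ and $\gamma=d+\ell/2$. Points of $\mathbb R^d\times\mathbb R^\ell$ are written $z=(x,y)$, and dual points are written $q=(\xi,\eta)$. The closed ball of radius $R$ about $0$ is $B(R)$, and $|A|$ denotes volume. Let $\mathcal H^\gamma_\infty(X)$ be the infimum of $\sum_j r_j^\gamma$ over countable covers of $X$ by open balls of radii $r_j$. It has the same null sets as $\mathcal H^\gamma$.

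**Reduction to functions.** For a finite convex function $h$ on $\mathbb R^N$, define
$$V_h(q)=\{v\in\mathbb R^d:(v,0)\in\operatorname{span}(\partial h(q)-\partial h(q))\},$$
$$W_r(h)=\{(v,\xi\cdot v):q=(\xi,\eta),\ \dim V_h(q)\ge r,\ v\in V_h(q)\}\subset\mathbb R^{d+1}.$$

Fix an orthonormal basis of $L$. A linear function that does not vanish on $L$ is positive on some basis vector or its negative. Take that vector as the $t$-axis of orthonormal coordinates $(x,t,y)$ with $L=\{y=0\}$. Up to a positive factor, the function is $t-\xi\cdot x-\eta\cdot y$. Its minimizers over $K$ satisfy $(x,y)\in\partial h(q)$, where $h(q)=\max_K(\xi\cdot x+\eta\cdot y-t)$. Thus $\Sigma(K,L)$ is covered by finitely many isometric copies of sets $W_1(h)$, and it suffices to bound these.

An *$r$-flat* of radius $\rho$ of a convex function is a disc
$$z+\{(v,0):v\in V,\ |v|\le\rho\},\qquad \dim V=r,$$
on which the function is affine. Any subgradient $(\xi,\eta)$ at the centre $z$ is a subgradient on the whole disc. The *direction space* of the flat is $\{(v,\xi\cdot v):v\in V\}$. It does not depend on the subgradient chosen.

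Let $\varphi$ be the convex conjugate of $h+|\cdot|^2/2$. It is finite, has a 1-Lipschitz gradient, and has gradient $q$ on $q+\partial h(q)$. By taking relative interior points of these sets, we see that $W_r(h)$ is covered by direction spaces of $r$-flats of $\varphi$.

Fix $R\ge1$ and $0<\rho\le1$. Let $E$ be the compact set of centres in $B(R)$ of $r$-flats of $\varphi$ of radius $\rho$. Let $\Delta$ consist of the vectors $(v,t)$ in their direction spaces with $|v|\le\rho/32$. Countably many dilates of such sets $\Delta$ cover $W_r(h)$. Below, $C$ and $c$ are positive constants depending only on $d,\ell,R,\varphi$.

**Covering.** For $z\in B(R)$ and $0<\varepsilon\le1$, put
$$A(z)=\{w:z\pm w\in B(2R),\ \varphi(z+w)+\varphi(z-w)-2\varphi(z)\le\varepsilon\}.$$
This is a symmetric convex body with $B(\sqrt\varepsilon)\subset A(z)\subset B(2R)$. Let $\varphi_z$ be $\varphi$ minus its tangent affine function at $z$. Then $0\le\varphi_z\le\varepsilon$ on $z+A(z)$.

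**Lemma 1.** *There are finitely many points $z_k\in E$ such that, with $A_k=A(z_k)$:*

1. *$\sum_k|A_k|\le C$;*
2. *no point lies in more than $C$ of the sets $z_k+A_k/2$;*
3. *each $z\in E$ has an index $k$ with $z\in z_k+A_k/4$ and $A(z)\subset8A_k$.*

*Proof.* We first show that
$$(z+A(z)/2)\cap(z'+A(z')/2)\ne\emptyset\quad\Longrightarrow\quad A(z')\subset8A(z).\tag{5}$$
Let $e=z+u/2$, with $u\in A(z)$, be a common point, and let $w\in A(z')$. The points $e\pm w/2$ lie in $z'+A(z')$, so
$$\varphi(e+w/2)+\varphi(e-w/2)-2\varphi(e)\le2\varepsilon.$$
As $\varphi_z(e)\le\varepsilon/2$, we get $\varphi_z(e+w/2)+\varphi_z(e-w/2)\le3\varepsilon$. Now
$$z\pm w/3=\tfrac23(e\pm w/2)+\tfrac13(z-u).$$
These two points lie in $B(2R)$, and their $\varphi_z$-values sum to at most $8\varepsilon/3$. Contracting by $3/8$ about $z$ gives $w/8\in A(z)$, which proves (5).

Choose a maximal family of points $z_k\in E$ for which the sets $z_k+A_k/36$ are disjoint. These sets lie in $B(2R)$ and contain balls of a common radius. So the family is finite and item 1 holds. Maximality and (5) give item 3, since $(1+8)/36=1/4$. If $z_j+A_j/2$ meets $z_k+A_k/2$, then (5) shows that $z_j+A_j/36$ lies in $z_k+5A_k$ and has volume at least $288^{-N}|A_k|$. Disjointness gives item 2. $\square$

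Let $\Delta_k$ be the part of $\Delta$ coming from centres that satisfy item 3 with index $k$. Write $\nabla\varphi(z_k)=(\xi_k,\eta_k)$, and put
$$H_k=\{v:(v,0)\in A_k\},\qquad P_k=\{(v,t):v\in H_k,\ |t-\xi_k\cdot v|\le\varepsilon\}.$$
If $(v,t)\in\Delta_k$ comes from the centre $z$, then $(v,0)\in A(z)/32\subset A_k/4$, and
$$t-\xi_k\cdot v=\varphi_{z_k}(z+(v,0))-\varphi_{z_k}(z)\in[-\varepsilon,\varepsilon].$$
Hence $\Delta_k\subset P_k$.

The convex body $P_k$ contains $B(c\varepsilon)$. By volume comparison, it is covered by $n_k\le C|H_k|\varepsilon^{-d}$ open balls of radius $\varepsilon$. Moreover, $A_k$ contains the product of $H_k/2$ with an $\ell$-dimensional ball of radius $\sqrt\varepsilon/2$. Therefore
$$n_k\varepsilon^\gamma\le C|H_k|\varepsilon^{\ell/2}\le C|A_k|.\tag{6}$$
Summing over $k$ and letting $\varepsilon\to0$ gives $\mathcal H^\gamma(\Delta)<\infty$. This proves the case $\ell=0$, for every $W_1(h)$.

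From now on let $\ell\in\{1,2\}$. We prove by downward induction on $r$ the statement
$$(\mathrm S_r):\qquad \mathcal H^\gamma(W_r(h))=0\ \text{ for every finite convex }h\text{ on }\mathbb R^N.$$
It is vacuous for $r=d+1$. Let $1\le r\le d$, and assume $(\mathrm S_{r+1})$.

**Rigidity.** The next lemma treats functions that have a flat through every point of an open set.

**Lemma 2.** *Let $g$ be continuous and convex on a convex body $Q\subset\mathbb R^N$. Suppose that every point of an open set $U\subset Q$ is the centre of an $r$-flat of a fixed radius $\sigma$. Then the union of the direction spaces of all $r$-flats centred in $U$ is $\mathcal H^\gamma$-null.*

*Proof.* Let $G=g+|y|^2/2$ on $Q$ and $G=+\infty$ elsewhere. Then $G$ has the same flats and direction spaces as $g$. Its conjugate $h$ is finite, and $y$ is constant on each $\partial h(q)$ by strict convexity of $|y|^2$.

Take an $r$-flat parallel to $V\times\{0\}$ with centre $z_0=(x_0,y_0)\in U$, and take $q_0=(\xi_0,\eta_0)\in\partial G(z_0)$. Then $V\subset V_h(q_0)$. If the inclusion is strict, the direction space lies in the null set $W_{r+1}(h)$. So assume that $\partial h(q_0)\subset z_0+V\times\{0\}$.

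For each $\eta$, choose a minimizer $z(\eta)=(x(\eta),y(\eta))$ of $G(z)-(\xi_0,\eta)\cdot z$ on the slice $\{x-x_0\perp V\}$. At $\eta_0$ the only minimizer is $z_0$. By compactness, $z(\eta)\to z_0$ as $\eta\to\eta_0$, so $z(\eta)\in U$ for $\eta$ near $\eta_0$. The multiplier rule gives $p(\eta)\in V$ with
$$(\xi_0+p(\eta),\eta)\in\partial G(z(\eta)),$$
and we take $p(\eta_0)=0$.

Choose an $r$-flat $\Phi(\eta)$ of radius $\sigma$ centred at $z(\eta)$. Any limit of these flats as $\eta\to\eta_0$ is a flat centred at $z_0$. It lies in $\partial h(q_0)$ and is therefore parallel to $V\times\{0\}$. Consequently there is an open ball $O$ about $\eta_0$ with the following property. For $\eta\in O$, the orthogonal projections of $x-x_0$ onto $V$, over $(x,y)\in\Phi(\eta)$, cover the ball of radius $\sigma/2$ in $V$.

Let $\eta,\eta'\in O$. Apply monotonicity of $\partial G$ to points of $\Phi(\eta)$ and $\Phi(\eta')$ whose projections differ by a vector of length $\sigma$ opposite to $p(\eta)-p(\eta')$. This gives
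$$\sigma|p(\eta)-p(\eta')|\le(\eta-\eta')\cdot(y(\eta)-y(\eta')).$$
Divide $[\eta_0,\eta]$ into $n$ equal parts and add these inequalities. The right sides telescope, so
$$\sigma|p(\eta)|\le\tfrac1n(\eta-\eta_0)\cdot(y(\eta)-y_0).$$
Letting $n\to\infty$ shows that $p=0$ on $O$.

Pick $\eta_1\in O$ with rational coordinates, and put $\psi(\xi)=h(\xi,\eta_1)$. The set $\partial\psi(\xi_0)$ contains the $x$-projection of $\Phi(\eta_1)$. Hence $V'=\operatorname{span}(\partial\psi(\xi_0)-\partial\psi(\xi_0))$ has dimension at least $r$. There are two cases.

- If $V\subset V'$, our direction space lies in $W_1(\psi)$, formed with $\ell=0$. This set has $\sigma$-finite $\mathcal H^d$-measure, so it is $\mathcal H^\gamma$-null.
- Otherwise $\dim(V+V')\ge r+1$. The function $h_1(\xi,\eta)=h(\xi,\eta)+\psi(\xi)$ satisfies $V_{h_1}(q_0)\supset V+V'$. Our direction space then lies in the null set $W_{r+1}(h_1)$.

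Only countably many functions $\psi$ and $h_1$ occur, so the lemma follows. $\square$

**Stability.** Call $(A,g)$ *normalized* if $A$ is a symmetric convex body with $B(1)\subset A\subset B(\sqrt N)$ and $g:A\to[0,1]$ is convex. Fix $0<\sigma\le1/4$. Let $M(g)$ be the set of points of $A/2$ that are not centres of $r$-flats of radius $\sigma$. Let $\Gamma(g)$ be the set of vectors of norm at most $2\sqrt N$ in the direction spaces of $r$-flats of radius $\sigma$ centred in $A/4$.

**Lemma 3.** *For every $\theta>0$ there is $\delta>0$ such that every normalized pair with $|M(g)|\le\delta$ satisfies $\mathcal H^\gamma_\infty(\Gamma(g))\le\theta$.*

*Proof.* Otherwise there are normalized pairs $(A^n,g^n)$ with $|M(g^n)|\to0$ and $\mathcal H^\gamma_\infty(\Gamma(g^n))>\theta$. By the Blaschke and Arzelà–Ascoli theorems, we may assume that $A^n\to A$ and that $g^n\to g$ uniformly on $Q=\frac78A$. For large $n$, all the flats under consideration lie in $\frac34A^n\subset Q$. Limits of these flats are flats of $g$, and the direction spaces converge with them.

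Since $|M(g^n)|\to0$, every point of $U=\operatorname{int}(A/2)$ is a limit of centres of such flats. Hence Lemma 2 applies to $g$. Cover its null set by open balls with $\sum_jr_j^\gamma<\theta$. The sets $\Gamma(g^n)$ are uniformly bounded, and all their limit points lie in that null set. So the balls cover $\Gamma(g^n)$ for large $n$, a contradiction. $\square$

**Completion of the induction.** We return to $\varphi$, $E$ and $\Delta$. Let $E'$ be the closed set of all centres of $r$-flats of $\varphi$ of radius $\rho/2$. The compact sets
$$U_\varepsilon=\bigcup_{z\in E}(z+A(z)/2)$$
decrease as $\varepsilon\downarrow0$. By compactness, any point of their intersection has the form $z+w/2$ with $z\in E$ and $\varphi_z(z+w)=0$. The zero set of $\varphi_z$ is convex and contains an $r$-flat of radius $\rho$ about $z$. It therefore contains one of radius $\rho/2$ about $z+w/2$. Thus $\bigcap_\varepsilon U_\varepsilon\subset E'$, and Lemma 1 gives
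$$\sum_k|(z_k+A_k/2)\setminus E'|\le C|U_\varepsilon\setminus E'|\longrightarrow0\qquad(\varepsilon\to0).\tag{7}$$

By John's theorem there are linear maps $T_k$ with $T_kB(1)\subset A_k\subset T_kB(\sqrt N)$. After precomposing with an orthogonal map, we may assume that $T_k(v,0)=(S_kv,0)$ for an invertible map $S_k$ of $\mathbb R^d$. The function
$$g_k(w)=\varepsilon^{-1}\varphi_{z_k}(z_k+T_kw)$$
on $T_k^{-1}A_k$ gives a normalized pair. Take $\sigma=\rho/(4R)$. Since $\|T_k\|\le2R$, a flat of $\varphi$ of radius $\rho/2$ centred in $z_k+A_k/2$ yields a flat of $g_k$ of radius $\sigma$ at the corresponding centre. Hence
$$c|A_k|\,|M(g_k)|\le|(z_k+A_k/2)\setminus E'|.\tag{8}$$

The map $\Lambda_k(v,t)=(S_kv,\ \xi_k\cdot S_kv+\varepsilon t)$ carries the direction spaces of $g_k$ to the corresponding ones of $\varphi$. It satisfies $\Lambda_kB(1)\subset P_k\subset\Lambda_kB(2\sqrt N)$. Therefore $\Delta_k\subset\Lambda_k\Gamma(g_k)$, and the image under $\Lambda_k$ of any ball of radius $b$ is covered by $n_k$ balls of radius $b\varepsilon$. Using (6) and $\Delta_k\subset P_k$, we obtain
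$$\mathcal H_\infty^\gamma(\Delta_k)\le C|A_k|\min\{1,\mathcal H^\gamma_\infty(\Gamma(g_k))\}.\tag{9}$$

Fix $\theta>0$, and take $\delta$ from Lemma 3. By (7) and (8), the sum of $|A_k|$ over the indices with $|M(g_k)|>\delta$ tends to zero. For every other index, the minimum in (9) is at most $\theta$. Summing (9) and letting $\varepsilon\to0$ gives $\mathcal H^\gamma_\infty(\Delta)\le C\theta$. Since $\theta$ is arbitrary, $(\mathrm S_r)$ holds. The statement $(\mathrm S_1)$ proves the theorem. $\square$

### A.5 Proof of Theorem 4

**Segments of the generator.** Let $s_I^0$ be $s^0$ with the coordinates outside $I$ set to zero. For $t\in E$, put
$$z(t)=-t+\frac{\lambda^0\cdot t+|t|^2}{|I|}\,s_I^0.$$
Then $\lambda(t)\cdot z(t)=-|t|^2$, and $|z(t)|<1$ if $E$ is close enough to $0$. Suppose that $u\perp Y$ and $\lambda(t)\cdot u=0$. For $z=z(t)+cu$ with $|z|\le1$ and any $t'\in E$, condition (2) gives
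$$\lambda(t')\cdot z+|t'|^2=|t'-t|^2+(p(t')-p(t))z_i\ge0.$$
So the minimizers of $\lambda(t)\cdot z$ over the set (3) include a segment parallel to $u$.

Such segments survive in sums $\sum_{n\ge1}2^{-n}K_n$ of nonempty compact convex subsets of the unit ball. Indeed, sums of minimizers of a linear function minimize it over the sum.

**Choice of $E$ and $p$.** Identify $Y$ isometrically with $\mathbb R^\ell$. Take an integer $b\ge2$ and a map $\kappa:\{0,\dots,b-1\}^\ell\to\{0,\dots,4b^2-1\}$. For each digit sequence $(a_n)$, set
$$t=\sum_{n\ge1}2a_n(2b)^{-n},\qquad p(t)=\sum_{n\ge1}\kappa(a_n)(4b^2)^{-n-1},$$
and let $E$ be the set of these $t$. If two sequences first differ at position $n$, then $|t-t'|\ge(2b)^{-n}$ and $|p(t)-p(t')|\le(2b)^{-2n}$. Thus (2) holds.

- For $\ell=3$, take $b=4$ and $\kappa$ bijective. Then $p(E)$ is an interval. For $\ell>3$, use this example in a three-dimensional subspace of $Y$.
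- For $\ell\in\{1,2\}$, take $\kappa$ injective. The digit-restricted set $p(E)$ has dimension $\ell\log b/\log(4b^2)$ near each of its points. This tends to $\ell/2$ as $b\to\infty$.

Subtract a constant from $p$ so that $0\in p(E)$, with $0$ an interior point in the interval case. Scaling $t$ by $\theta$ and $p$ by $\theta^2$ preserves (2), so $E$ and $p$ can be made as small as needed.

**(c)** Take $m=d+1+\ell$ and $L=Y^\perp$. The functionals $\lambda^0\cdot u$ and $u_i$ are linearly independent on $L$, since $L$ contains $s_I^0$ and $e_i$. By the first step, $\Sigma(K(E,p),L)$ contains the hyperplanes
$$\{u\in L:\lambda^0\cdot u+\tau u_i=0\},\qquad \tau\in p(E).$$
Their union has dimension at least $d+\dim p(E)$, and it has interior points if $p(E)$ is an interval. For $\ell\le2$, take a weighted Minkowski sum over $b$. Theorem 3 gives the matching upper bound.

**From segments to aligned optima.** For a parameter $(\mu,s)$, put
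$$u=(m-1)(\mu+1)s_ie_i-\sum_{j\ne i}s_je_j.$$
Then $\tilde u_j=0$ for $j\ne i$. Suppose that $\lambda\cdot u=0$ and $\lambda_js_j>\lambda_is_i>0$ for all $j\ne i$. The numbers $\nu_j=\lambda_js_j-\lambda_is_i$ are nonnegative, satisfy $\nu_i=0$, and sum to $(m-1)\mu\lambda_is_i$. Hence $\nu\cdot\tilde z=\lambda\cdot z$ for all $z$.

Suppose also that $y$ and $y+cu$, with $c>0$, minimize $\lambda\cdot z$ over $Z$. As in A.1, both solve the boundary subproblem with $w_j$ proportional to $1/\tilde y_j$ for $j\ne i$. Both are aligned, and their $i$-th components differ.

Now choose $I$ among the indices of the fixed scales, so that $u\perp Y$ for every admissible parameter. The equation $\lambda(t)\cdot u=0$ reads
$$p(t)=\chi(\mu,s):=\frac{\sum_{j\ne i}s_j/s_j^0}{(m-1)(\mu+1)s_i}-\lambda_i^0,$$
and $\chi(\mu^0,s^0)=0$. The inequalities $\lambda_j(t)s_j>\lambda_i(t)s_i>0$ hold when $E$ and $p$ are small and $(\mu,s)$ is near $(\mu^0,s^0)$. So every nearby parameter with $\chi(\mu,s)\in p(E)$ has two aligned optima as above. This remains true for any positive multiple of $K(E,p)$ plus a compact set, provided the sum lies in $\mathbb R_+^m\setminus\{0\}$.

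**(a)** Take four fixed scales for $I$ and any $i\notin I$, which is possible since $m\ge5$. Then $\ell=3$, so each base parameter yields a set (3) that works throughout a neighborhood of it. Countably many such neighborhoods cover the space of free parameters. If $K_1,K_2,\dots$ are the corresponding sets, then
$$Z=(2,\dots,2)+\sum_{n\ge1}2^{-n}K_n\subset[1,3]^m$$
works for every parameter. For the objective region $Z'$ of any convex MOP and any $\theta>0$, so does $Z'+\theta Z$. This proves density.

**(b)** Take $I=\{1,\dots,m\}\setminus\{i\}$, so that $\ell=m-2$. With $s$ fixed, $\chi$ is a local diffeomorphism in $\mu$. By Proposition 1, the singular values of $\mu$ have dimension at least $\dim p(E)$. A translated weighted Minkowski sum over $b$ gives dimension at least $(m-2)/2$, and Theorem 1 gives equality. $\square$
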